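\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cp}{\mathrm{c_p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Provable limitations of deep learning\\ with sparse updates on large batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe and Sandon proved that SGD cannot learn a function distribution of low cross-predictability if each step looks at one sample and changes only a few weights. This paper removes the restriction to one sample, for greedy coordinate descent, top-$K$ sparsified SGD and a general class of related update rules. The gradients are exact, no noise is added, and the architecture and initialization are arbitrary. For parities on $n$ bits, a net of polynomial size and logarithmic weight precision that updates $n^{1/4-\eta}$ weights per step still fails after $2^{n^{1/4-\eta}}$ steps, for every polynomial batch size.

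The difficulty is that a single batch of $2n$ samples determines the parity, and the choice of the weights to update depends on the whole batch. Earlier lower bounds for arbitrary nets avoid this situation by assuming small batches, coordinates chosen in advance, or gradients that are noisy or coarsely rounded.

The main step is a statement about polytopes. An intersection of polynomially many halfspaces, each defined by an arbitrary real statistic averaged over the batch, distinguishes parity labels from random labels with advantage at most $2^{-n^{1/4-o(1)}}$. The proof builds a randomized search that finds a violated halfspace while reading few of the statistics and leaving a random part of the batch unread, and turns this search into a one-sided approximation of the polytope.
\end{abstract}

\tableofcontents

\section{Introduction}

A neural net of polynomial size, suitably initialized and trained by SGD, can emulate any efficient learning algorithm \cite{AS20}. This remains true with mini-batches of any polynomial size, provided that the gradients are accurate enough \cite{AKMSS}. A negative result that covers all nets must therefore constrain the training algorithm. Abbe and Sandon \cite{AS18} identified two constraints that suffice: adding noise, and limiting the number of weights that change in one step. This paper is about the second one.

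Their result is stated in terms of the cross-predictability of a function distribution $P_\F$ with respect to an input distribution $P_\X$,
\begin{align}\label{cp}
\cp=\E_{F,F'}\big(\E_X F(X)F'(X)\big)^2,\qquad (X,F,F')\sim P_\X\times P_\F\times P_\F .
\end{align}
Suppose that $\cp=o(1)$, that the net has polynomial size, and that each weight is stored on $O(\log n)$ bits. Theorem 1 of \cite{AS18} says that SGD fails to learn within $\cp^{-1/24}$ steps if each step uses \emph{one sample} and changes $o(\log(1/\cp)/\log n)$ weights, for instance those with the largest derivatives.

In practice the largest derivatives are those of the loss averaged over a batch. This is the case for the Gauss--Southwell rule in coordinate descent \cite{Nutini} and for top-$K$ gradient sparsification \cite{AH17}. We show that the failure persists for these rules with batches of any polynomial size, and even of stretched-exponential size. The price is a polynomial loss in the number of updated weights and in the exponent of the number of steps.

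\subsection{Learning parities from batches}\label{parities}

Let $X$ be uniform on $\{+1,-1\}^n$, let $S$ be a uniformly random subset of $[n]$, and let the label be $\prod_{i\in S}X_i$. Then $\cp=2^{-n}$. Consider the simplest sparse rule: compute the average gradient on a fresh batch of $B$ samples, and update the one weight whose derivative is largest in absolute value.

When $B=1$, the update is an $O(\log n)$-bit function of one sample, and every such function is almost independent of $S$. This is all that the proof in \cite{AS18} needs. When $B\ge 2n$, the corresponding statement is false. The batch determines $S$ with probability at least $1-2^{-n}$, so a one-bit function of the batch can tell whether $1\in S$. A lower bound has to show that taking the largest of polynomially many averages cannot do the work of Gaussian elimination, whatever is being averaged.

It also has to show this with a very small error. The number of steps may be a much larger polynomial than $B$, so an error of $1/n$ or $1/B$ per step, as a central limit theorem might give, is of no use.

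\subsection{Insights about sparse updates}

Fix the current weights. The event that a given weight has the largest derivative and is moved to a given value is described by polynomially many linear inequalities in the average gradient. Each possible update therefore corresponds to a polytope, and it suffices to show that a polytope has nearly the same probability under true labels and under random labels.

We use one feature of linear inequalities. If a sum of two independent terms exceeds a level that it rarely exceeds, then one of the two terms is itself unusually large. So a violated inequality leaves a trace on one half of the batch. By reading that half one can shorten the list of inequalities that might be violated, and then repeat on the other half. After about $\sqrt{\log n}$ rounds a violated inequality is found, and an $n^{-o(1)}$ fraction of the batch has not been read. A computation that can ignore a random part of its input depends little on interactions between many samples, and low cross-predictability hides the target from interactions between few samples.

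\subsection{Related works}\label{related}

\noindent{\bf Statistical queries and bounded communication.} Parities cannot be learned with statistical queries (SQ) \cite{Kearns}, and extracting a few bits from each sample is not much more powerful than SQ \cite{SVW}. This covers sparse updates with $B=1$. It also covers batches when the coordinates are chosen before the batch is seen and each per-sample derivative is quantized; see for instance \cite[Appendix C]{Singhal}. It does not cover greedy selection, which involves all the derivatives of every sample. Queries that look at $B$ samples jointly are studied in \cite{BKW,FG}. The cost of simulating them is exponential in $B$, and by Section \ref{parities} no bound for general queries of this kind can hold for parities once $B\ge2n$. Memory-sample bounds such as \cite{Raz} require the entire state to have $O(n^2)$ bits, whereas our nets have arbitrary polynomial size.

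\medskip
\noindent{\bf Descent algorithms with batches.} For gradient descent with batches of size $B$ and Gaussian noise of variance $\sigma^2$, the advantage over random guessing is at most $\sigma^{-1}\mathrm{JF}\,(1/B+\cp)^{1/4}$, where $\mathrm{JF}$ accumulates gradient norms along a run on random labels \cite{AS20}. This needs noise, and a batch that is large compared with $\mathrm{JF}/\sigma$. Recent applications keep both requirements \cite{CMM}. In \cite{AKMSS} the gradients are clipped and adversarially rounded to precision $\rho$. Mini-batch SGD is then limited to SQ learning when $B\rho^2=\omega(\log n)$, and it is universal when $B\rho<1/8$. Our results hold with exact gradients, hence on the universal side of this dichotomy, and the failure comes from sparsity. Other lower bounds for SGD without gradient noise concern randomly initialized first layers, and rely on a cryptographic assumption \cite{AB22} or on a condition number along the trajectory \cite{BS26}. We know of no earlier bound that covers noiseless greedy coordinate descent on arbitrary nets with batches of $2n$ or more samples.

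\medskip
\noindent{\bf Fooling polytopes.} Any $n/2$ samples of a random parity are close to independent and uniform, so it is natural to turn to pseudorandomness. However, $k$-wise independence fools even a single halfspace only up to an error of about $k^{-1/2}$ \cite{DGJSV}. The generators for intersections of halfspaces in \cite{GOWZ} have seed length at least linear in the number of halfspaces, and the generator of \cite{OST} has seed length polynomial in the inverse error. We need polynomially many halfspaces and a super-polynomially small error at once.

Several ideas below are borrowed. Passing from a one-sided $L^2$ approximation to indistinguishability, and splitting a union according to its first satisfied term, come from the work of Bazzi \cite{Bazzi} and Razborov \cite{Razborov} on DNF formulas. Deducing low degree from a simplification under random restrictions follows \cite{Hastad,LMN}. Sampling constraints at random is in the spirit of Clarkson \cite{Clarkson}, and conditioning on a random number of them is in the spirit of correlation rounding \cite{RT}. Rounding by quantiles is used for halfspaces in \cite{MZ}, and grouping coordinates into random blocks in \cite{Peres}. The comparison with a run on random labels, and the Cauchy--Schwarz argument of Lemma \ref{few}, are those of \cite{AS18}. The main new ingredient is the search of Section \ref{search}.

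\section{Results}\label{results}

\subsection{Definitions and models}

Logarithms are in base $2$ unless written $\ln$. The input domain $\X$ is a finite set on which $P_\X$ has full support, and $P_\F$ is any distribution on functions from $\X$ to $\{+1,-1\}$. Let $\Z=\X\times\{+1,-1\}$. A \emph{batch} is a point $z=(z_1,\dots,z_B)$ of $\Z^B$. A target $F\sim P_\F$ is drawn once, and at each step the algorithm receives a fresh batch of independent samples $(X,F(X))$. Its initialization and its coins are independent of $F$. Its final state defines a predictor $\hat F:\X\to\{+1,-1\}$, and its \emph{accuracy} is $\pp\{\hat F(X)=F(X)\}$ for a fresh input $X$.

A net has a set $E$ of edges, with weights $w\in\mR^E$. We write $\nabla\ell(w;z_i)\in\mR^E$ for the gradient of the loss on the sample $z_i$. No property of this vector is used, so the architecture, the activation and the loss are arbitrary.

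\begin{definition}[Top-$K$ SGD]\label{topk}
Let $\mathrm{round}$ be a nondecreasing map from $\mR$ to a set of at most $2^\beta$ reals. A step of top-$K$ SGD with $\beta$-bit weights and learning rate $\gamma$ computes
\[
G=\frac1B\sum_{i=1}^B\nabla\ell(w;z_i)
\]
exactly, selects the $K$ edges with the largest $|G_e|$, breaking ties by a fixed order, and replaces $w_e$ by $\mathrm{round}(w_e-\gamma G_e)$ on these edges. The case $K=1$ is greedy coordinate descent.
\end{definition}

Our results apply to a larger class of algorithms.

\begin{definition}
A \emph{halfspace} is a set of batches of the form $\{z:\sum_{i=1}^B g(z_i)>\theta\}$, where $g:\Z\to\mR$ and $\theta\in\mR$ are arbitrary. An \emph{$M$-polytope} is an intersection of at most $M$ halfspaces.
\end{definition}

Since $\Z^B$ is finite, a non-strict inequality also defines a halfspace. In particular the complement of a halfspace is a halfspace, and so are $\emptyset$ and $\Z^B$. For fixed $w$, every linear inequality in $G$ defines a halfspace.

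\begin{definition}
An algorithm is \emph{$(M,N)$-polyhedral} if the following holds at every step. Given the current state and the coins, there are at most $N$ disjoint $M$-polytopes such that the next state, as a function of the batch, is constant on each of them and on the complement of their union.
\end{definition}

\begin{example}\label{extop}
Top-$K$ SGD is $(M,N)$-polyhedral with $M=4|E|$ and $N=(2^{\beta+1}|E|)^K$. Indeed, fix the selected edges $e_1,\dots,e_K$ in their order, the signs of their derivatives, and their new weights. The signs give $K$ linear inequalities in $G$, and the order gives $K-1$ more. Comparing the other edges with $e_K$ gives $2(|E|-K)$ inequalities. Each new weight confines one derivative to an interval, which gives at most $2K$ inequalities.
\end{example}

\begin{example}
The same bounds hold if the edges are ranked by $\xi_e|G_e|$, for multipliers $\xi_e\ge0$ chosen before the batch is seen. When the $1/\xi_e$ are independent standard exponentials, this samples edges proportionally to $|G_e|$. Another example is ordinary rounded SGD on all the weights, where a step is discarded if more than $K$ weights would change. Each retained outcome is then a box in $G$, so $M=2|E|$ and $N=(1+2^\beta|E|)^K$ suffice.
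\end{example}

\subsection{Negative results}

\begin{theorem}\label{main}
Fix $a>0$ and $\eta\in(0,1/8]$. Let $(P_\F,P_\X)$ have cross-predictability $\cp=2^{-\lambda}$ with $\lambda\ge n^a$. Take any net of size polynomial in $n$ with $O(\log n)$-bit weights and any initialization. Train it by top-$K$ SGD for $T$ steps with batches of size $B$ and any learning rates, where
\[
B\le 2^{\lambda^{\eta}},\qquad K\le\lambda^{1/4-\eta},\qquad T\le 2^{\lambda^{1/4-\eta}} .
\]
Then for all large enough $n$ the accuracy is at most $1/2+2^{-\lambda^{1/4-\eta}}$.
\end{theorem}

\begin{corollary}
For every polynomial batch size, top-$K$ SGD with $K\le n^{1/4-\eta}$ on such a net fails to learn parities within $2^{n^{1/4-\eta}}$ steps.
\end{corollary}

Theorem \ref{main} is a case of the following non-asymptotic statement.

\begin{theorem}\label{general}
There is an absolute constant $C$ such that the following holds for all $M\ge2$, $N,B,T\ge1$ and $\epsilon\in(0,1/2)$. If
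\begin{align}\label{cond}
\log(1/\cp)\ \ge\ 2^{C\sqrt{\log M}}\cdot\log(2B)\cdot\log^4(MNBT/\epsilon),
\end{align}
then every $(M,N)$-polyhedral algorithm that runs for $T$ steps on batches of size $B$ has accuracy at most $1/2+\epsilon$.
\end{theorem}

\begin{remark}
For parities on a random set of size $d\le n/2$ we have $\log(1/\cp)=\log\binom nd\ge d$. For greedy coordinate descent with $O(\log n)$-bit weights and polynomial $|E|$, $B$, $T$ and $1/\epsilon$, the right side of \eqref{cond} is $2^{O(\sqrt{\log n})}$. So the failure already occurs for some degrees $d=n^{o(1)}$.
\end{remark}

\begin{remark}\label{small}
For small batches no assumption on the shape of the rule is needed. Any algorithm with at most $N$ possible outcomes per step has accuracy at most
\[
1/2+(T+1)\sqrt{2^BN}\,\cp^{1/4}.
\]
With $B=1$ this contains Theorem 1 of \cite{AS18}. It is a routine extension of their argument, and it says nothing once $B\ge\frac12\log(1/\cp)$. Theorem \ref{general} replaces this linear dependence on $B$ by a polylogarithmic one.
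\end{remark}

\begin{remark}
A batch may also be used for $v$ consecutive steps of top-$K$ SGD. These steps together form one $(vM,N^v)$-polyhedral step, with $M$ and $N$ as in Example \ref{extop}.
\end{remark}

Both theorems rest on a statement about a single batch. Let $\mu_f$ be the law of $(X,f(X))$, and let $\mu$ be the law of $(X,Y)$ when $Y$ is a uniform sign independent of $X$. Write $P_f=\mu_f^{B}$ and $P_\star=\mu^{B}$ for the corresponding laws of a batch.

\begin{theorem}\label{fool}
There is an absolute constant $C$ such that the following holds for all $M\ge2$, $B\ge1$ and $\delta\in(0,1/2)$. If
\[
\log(1/\cp)\ \ge\ 2^{C\sqrt{\log M}}\cdot\log(2B)\cdot\log^4(MB/\delta),
\]
then every $M$-polytope $\cC$ satisfies $\E_F|P_F(\cC)-P_\star(\cC)|\le\delta$.
\end{theorem}

\subsection{Limitations of the negative results}

Some restriction on the update rule is necessary. An arbitrary rule with two outcomes per step can solve the linear system given by $2n$ samples and record $S$ one bit at a time. Some restriction on the number of updated weights is necessary as well, by the universality theorem of \cite{AKMSS}.

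We do not claim that the exponent $1/4$ is optimal. For parities with $B=1$, the result of \cite{AS18} allows $o(n/\log n)$ updates per step and $2^{\Omega(n)}$ steps, and we do not know whether this whole range extends to large batches. We also do not know whether a merely super-polynomial decay of $\cp$ suffices. Finally, momentum and error feedback rewrite a dense buffer at every step, so they are not covered.

\section{Proof techniques}

As in \cite{AS18}, we compare the true run with a run on random labels. Theorem \ref{fool} shows that each step behaves almost identically in the two runs, and most of the work is in its proof.

Picture a batch as a table with one row for each sample and one column for each halfspace. The \emph{column} of the halfspace $\{\sum_ig(z_i)>\theta\}$ is the vector $(g(z_1),\dots,g(z_B))$. Knowing a column decides membership in its halfspace. Conditioning on columns and rows leaves the samples independent, which would not be the case if we conditioned on the sums alone. The argument has five steps.
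\begin{enumerate}
\item A test that reads a few rows, and a few columns whose entries take few values, cannot distinguish $P_F$ from $P_\star$ (Section \ref{batches}).
\item Every halfspace can be replaced by a slightly smaller one whose entries take few values (Section \ref{rounding}).
\item For a union $U$ of halfspaces, there is a randomized search that reads few columns and leaves a random set of rows unread. Its success probability $q(z)$ is zero outside $U$, and is not too small on all but a negligible part of $U$ (Section \ref{search}).
\item Hence $1-(1-q)^k$ is close to $\1_U$. Because of the unread rows, it is close in turn to a linear combination $\Phi$ of the tests of step 1, and $\Phi$ vanishes outside $U$ (Sections \ref{products} and \ref{onesided}).
\item The inequality $2\Phi-\Phi^2\le\1_U$ holds at every point, so it can be integrated against $P_F$. This bounds $P_F(U)$ from below, and a decomposition of $U$ gives the bound from above (Section \ref{proofs}).
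\end{enumerate}
Steps 2 to 4 take place entirely under $P_\star$. For large $B$ the measure $P_F$ is almost singular with respect to $P_\star$, which is why step 5 needs a pointwise inequality.

\section{Cross-predictability and batches}\label{batches}

\subsection{Learning from a few samples}

\begin{lemma}\label{few}
For every $\psi:\Z^d\to\mR$,
\begin{align}\label{few1}
\E_F\big(\E_{\mu_F^d}\psi-\E_{\mu^d}\psi\big)^2\le 2^d\sqrt{\cp}\ \E_{\mu^d}\psi^2 .
\end{align}
Consequently, for every map $\phi$ on $\Z^d$ with at most $R$ values,
\begin{align}\label{few2}
\E_F\sum_v\big|\mu_F^d(\phi=v)-\mu^d(\phi=v)\big|\le\sqrt{2^dR}\ \cp^{1/4}.
\end{align}
\end{lemma}

\begin{proof}
The density of $\mu_f$ with respect to $\mu$ is $1+yf(x)$. Put $u_f=\prod_{i\le d}(1+y_if(x_i))-1$, so that $\E_{\mu_f^d}\psi-\E_{\mu^d}\psi=\langle\psi,u_f\rangle$ in $L^2(\mu^d)$. If $\rho=\E_Xf(X)f'(X)$, then $|\langle u_f,u_{f'}\rangle|=|(1+\rho)^d-1|\le2^d|\rho|$. By Cauchy--Schwarz,
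\[
\E_F\langle\psi,u_F\rangle^2=\langle\psi^{\otimes2},\E_Fu_F^{\otimes2}\rangle\le\|\psi\|_2^2\,\big(\E_{F,F'}\langle u_F,u_{F'}\rangle^2\big)^{1/2}\le 2^d\sqrt{\cp}\,\|\psi\|_2^2 .
\]
For \eqref{few2}, apply this to each indicator $\1\{\phi=v\}$ and use $\sum_v\sqrt{\mu^d(\phi=v)}\le\sqrt R$.
\end{proof}

\subsection{Learning from a few rows and columns}

\begin{definition}
An \emph{$(R,D)$-test} is a function $\psi:\Z^B\to[-1,1]$ that depends on $z$ only through $(\phi(z_i))_{i\in[B]}$ and $z_I=(z_i)_{i\in I}$, for some fixed map $\phi$ on $\Z$ with at most $R$ values and some fixed $I\subseteq[B]$ with $|I|\le D$.
\end{definition}

The product of two $(R,D)$-tests is an $(R^2,2D)$-test.

\begin{lemma}\label{tests}
Every $(R,D)$-test $\psi$ satisfies $\E_F|\E_{P_F}\psi-\E_{P_\star}\psi|\le\big(B\sqrt{2R}+2^{D/2}\big)\cp^{1/4}$.
\end{lemma}

\begin{proof}
Change the law of the samples $z_i$ with $i\notin I$ from $\mu_F$ to $\mu$, one at a time. These samples enter $\psi$ only through $\phi(z_i)$, so each change moves the expectation by at most $\sum_v|\mu_F(\phi=v)-\mu(\phi=v)|$. By \eqref{few2} with $d=1$, the total has mean at most $B\sqrt{2R}\,\cp^{1/4}$. Averaging over these samples now leaves a function of $z_I$ that is bounded by $1$ and does not depend on $F$. Apply \eqref{few1} to it.
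\end{proof}

\section{Approximating a union of halfspaces}\label{approx}

Throughout this section the batch has law $P_\star$, which gives positive probability to every point of $\Z^B$.

\subsection{Rounding a halfspace}\label{rounding}

Call a halfspace \emph{$Q$-valued} if it is defined by a function $g$ that takes at most $Q$ values.

\begin{lemma}\label{round}
For every halfspace $H$ and integer $Q\ge1$, there is a $Q$-valued halfspace $H'\subseteq H$ with $P_\star(H\setminus H')\le B/Q$.
\end{lemma}

\begin{proof}
Let $H=\{\sum_ig(z_i)>\theta\}$. Let $\chi(u)=\min\{v:\mu(g\le v)\ge u\}$ for $u\in(0,1]$ and $\chi(0)=\min g$, and put $v_a=\chi(a/Q)$ for $0\le a\le Q$. Define $g'$ by rounding $g$ down to the set $\{v_0,\dots,v_{Q-1}\}$, and let $H'=\{\sum_ig'(z_i)>\theta\}$. Since $g'\le g$, we have $H'\subseteq H$.

We can realize $g(z_i)$ as $\chi(u_i)$, with $u_i$ independent and uniform on $(0,1)$. With $a_i=\lfloor Qu_i\rfloor$ we get $v_{a_i}\le g'(z_i)\le g(z_i)\le v_{a_i+1}$. Therefore
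\[
P_\star(H\setminus H')\le\pp\Big\{\sum_iv_{a_i+1}>\theta\Big\}-\pp\Big\{\sum_iv_{a_i}>\theta\Big\}.
\]
The laws of $a_i$ and $a_i+1$ are at total variation distance $1/Q$, so the right side is at most $B/Q$.
\end{proof}

\subsection{Finding a halfspace that contains the batch}\label{search}

The search uses the following property of sums.

\begin{lemma}\label{split}
Let $S^0,S^1$ be independent real random variables with finite support, and let $\alpha\in(0,1)$. For $b\in\{0,1\}$, let $\theta^b$ be the smallest point in the support of $S^b$ with $\pp\{S^b>\theta^b\}\le\alpha$. If $\pp\{S^0+S^1>\theta\}\le\alpha^2$, then $S^0+S^1>\theta$ implies that $S^0>\theta^0$ or $S^1>\theta^1$.
\end{lemma}

\begin{proof}
By minimality, $\pp\{S^b\ge\theta^b\}>\alpha$. Thus $\pp\{S^0+S^1\ge\theta^0+\theta^1\}>\alpha^2$, which forces $\theta^0+\theta^1\le\theta$.
\end{proof}

Fix halfspaces $H_j=\{\sum_ig_j(z_i)>\theta_j\}$ for $j\in[M]$, where $M\ge2$, and let $U$ be their union. Set
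\[
L=\big\lfloor\sqrt{\log M}\big\rfloor+1,\qquad \alpha=2^{-L}/24,
\]
so that $M<2^{L^2}$. Let $r\ge1$ be an integer. The search keeps a list $A$ of candidate halfspaces and a set $\Lambda$ of unread rows.

\medskip
\noindent{\em FindHalfspace$(z)$}:
\begin{enumerate}
\item Set $A=[M]$ and $\Lambda=[B]$.
\item Repeat the following stage $L$ times.
\begin{enumerate}
\item If $A$ is empty, stop and report failure.
\item Split $\Lambda$ into $\Lambda^0$ and $\Lambda^1$ by tossing a fair coin for each element.
\item Draw $j_1,\dots,j_r$ independently and uniformly from $A$, and read their columns. If $z$ lies in one of these halfspaces, stop and report success.
\item Draw $\tau\in\{0,\dots,r-1\}$ and $b\in\{0,1\}$ uniformly. Read the rows $z_i$ with $i\in\Lambda^b$.
\item Keep in $A$ the indices that are $\tau$-likely or $\tau$-high on side $b$. Set $\Lambda=\Lambda^{1-b}$.
\end{enumerate}
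\item Report failure.
\end{enumerate}

The terms in (e) are defined as follows. Let $\nu_\tau$ be $P_\star$ conditioned on the values of all the rows and columns read in earlier stages, and of the columns $j_1,\dots,j_\tau$ of the current stage. This is a product measure, under which the rows outside $\Lambda$ are constant. Let $S_j^b=\sum_{i\in\Lambda^b}g_j(z_i)$, and let $\theta^b_{j,\tau}$ be the threshold that Lemma \ref{split} attaches to $S^b_j$ under $\nu_\tau$. An index $j$ is
\begin{itemize}
\item \emph{$\tau$-likely} if $\nu_\tau(H_j)>\alpha^2$;
\item \emph{$\tau$-high on side $b$} if $S_j^b>\theta^b_{j,\tau}$;
\item \emph{$\tau$-flagged} if it is $\tau$-likely, or $\tau$-high on at least one side.
\end{itemize}
Step (e) uses only what has been read. By Lemma \ref{split},
\begin{align}\label{survive}
z\in H_j\quad\Longrightarrow\quad j\text{ is $\tau$-flagged for every }\tau .
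\end{align}

Let $q(z)$ be the probability, over the coins, that the search reports success on $z$. Clearly $q=0$ outside $U$.

\begin{lemma}\label{works}
$P_\star\{z\in U:\ q(z)<4^{-L}/2\}\le 6L\,4^L\,e^{-\alpha^3r}$.
\end{lemma}

\begin{proof}
In a given stage, let $\varphi_\tau$ be the fraction of $A$ that is $\tau$-flagged. Call the stage \emph{bad} if step (c) is executed without success and $\sum_{\tau<r}\varphi_\tau\ge12\alpha r$.

\medskip
{\it Bad stages are rare.} Here both $z\sim P_\star$ and the coins are random. Condition on the coins and the readings of the earlier stages, and on the current split. Let $\mathcal G_\tau$ be generated by $j_1,\dots,j_\tau$ and their columns. Given $\mathcal G_\tau$ and $j_{\tau+1}$, the batch has law $\nu_\tau$. Whether $j_{\tau+1}$ is $\tau$-likely, whether it is $\tau$-high, and whether $z\in H_{j_{\tau+1}}$ are all determined by $\mathcal G_{\tau+1}$. Let $n_1$, $n_2$ and $n_3$ be the numbers of $\tau<r$ for which $j_{\tau+1}$ is respectively $\tau$-likely, $\tau$-high on some side, and $\tau$-flagged. Then $n_3\le n_1+n_2$.

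Each time $j_{\tau+1}$ is $\tau$-likely, its halfspace contains $z$ with conditional probability more than $\alpha^2$. Hence
\[
\pp\{\text{no success and } n_1\ge\alpha r\}\le(1-\alpha^2)^{\alpha r}\le e^{-\alpha^3r}.
\]
Each $j_{\tau+1}$ is $\tau$-high on some side with conditional probability at most $2\alpha$. Hence $\E e^{n_2}\le e^{2(e-1)\alpha r}$, and
\[
\pp\{n_2\ge5\alpha r\}\le e^{-\alpha r}.
\]
Finally, given $\mathcal G_\tau$ \emph{and the batch $z$}, the index $j_{\tau+1}$ is $\tau$-flagged with probability exactly $\varphi_\tau$. Hence $\E\exp\big((1-e^{-1})\sum_\tau\varphi_\tau-n_3\big)\le1$. Since $12(1-e^{-1})>7$, this gives
\[
\pp\Big\{n_3\le6\alpha r\text{ and }\sum_\tau\varphi_\tau\ge12\alpha r\Big\}\le e^{-\alpha r}.
\]
A bad stage implies one of these three events. So if $\pi(z)$ denotes the probability over the coins that some stage is bad, then
\begin{align}\label{bad}
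\E_{P_\star}\pi\le3L\,e^{-\alpha^3r}.
\end{align}

\medskip
{\it Other stages make progress.} Now fix $z\in U$ and an index $j^*$ with $z\in H_{j^*}$. Consider a stage that starts with $j^*\in A$, and suppose that after step (c) it has neither succeeded nor turned out bad. Then at least half of the values of $\tau$ have $\varphi_\tau\le24\alpha=2^{-L}$. For each $\tau$, by \eqref{survive}, at least one value of $b$ keeps $j^*$ in the list. The new list contains only $\tau$-flagged indices. So with probability at least $1/4$ over $(\tau,b)$, the list keeps $j^*$ and shrinks by a factor of at least $2^L$.

This cannot happen in all $L$ stages, because $M2^{-L^2}<1$. It follows that with probability at least $4^{-L}$ the search succeeds or meets a bad stage, that is, $q(z)+\pi(z)\ge4^{-L}$. The lemma follows from \eqref{bad} and Markov's inequality.
\end{proof}

We next record the structure of $q$.

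\begin{definition}
A function $h$ on a finite product set $\Omega_1\times\dots\times\Omega_B$ is \emph{$p$-erasable} if $h=\E_\omega h_\omega$, where each $h_\omega$ takes values in $[0,1]$ and does not depend on the coordinates in a set $\Lambda(\omega)$, and $\Lambda(\omega)$ contains each coordinate independently with probability $p$.
\end{definition}

For a set $J$ of halfspaces, a \emph{$J$-fiber} is a maximal set of batches on which the columns in $J$ are constant. It is a product set. Let $q_J(z)$ be the probability that the search succeeds on $z$ and that the set of columns it reads is exactly $J$. Thus $q=\sum_{|J|\le Lr}q_J$.

\begin{lemma}\label{structure}
The function $q_J$ vanishes outside $\bigcup_{j\in J}H_j$. If $J'\supseteq J$, the restriction of $q_J$ to any $J'$-fiber is $2^{-L}$-erasable.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, draw the coins $\omega$ of all $L$ stages in advance, and let $\Lambda(\omega)$ be the set of rows that would remain unread after $L$ stages. It is determined by the splits and the bits $b$, and it contains each row independently with probability $2^{-L}$.

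For fixed $\omega$, the event that defines $q_J$ can be decided from the columns in $J$ and the rows outside $\Lambda(\omega)$: simulate the search, and reject if it asks for any other column. On a $J'$-fiber these columns are constant, so the indicator of the event does not depend on the rows in $\Lambda(\omega)$.
\end{proof}

\subsection{Products of erasable functions}\label{products}

We use the Efron--Stein decomposition \cite[Section 8.3]{OD}. Under a product measure $\nu$, every function is an orthogonal sum $h=\sum_{I\subseteq[B]}h^{=I}$, where
\begin{align}\label{es}
h^{=I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\E_\nu[h\mid z_{I'}],\qquad\E_\nu[h\mid z_{I}]=\sum_{I'\subseteq I}h^{=I'}.
\end{align}
Write $h^{\le D}=\sum_{|I|\le D}h^{=I}$. A product of $k$ functions that are $p$-erasable is $p^k$-erasable, but this would only give a degree bound exponential in $k$. The next lemma gives a quadratic one.

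\begin{lemma}\label{product}
Let $h=h_1\cdots h_k$, where each factor is $p$-erasable. For every product measure $\nu$, every integer $d\ge1$ and every $D\ge384k^2d/p$,
\[
\|h-h^{\le D}\|^2_{L^2(\nu)}\le12k\,2^{-d}.
\]
\end{lemma}

\begin{proof}
{\it One factor.} Let $f=\E_\omega f_\omega$ be $p$-erasable. The component $f_\omega^{=I}$ vanishes unless $I\cap\Lambda(\omega)=\emptyset$, an event of probability $(1-p)^{|I|}$. By Cauchy--Schwarz, $\|f^{=I}\|^2\le e^{-p|I|}\,\E_\omega\|f_\omega^{=I}\|^2$. Hence $\sum_Ie^{p|I|}\|f^{=I}\|^2\le1$, and so
\begin{align}\label{moments}
\sum_I|I|^s\,\|f^{=I}\|^2\le s!\,p^{-s}\qquad\text{for all integers }s\ge1 .
\end{align}

{\it A random cube.} Let $m=4kd$ and $\varrho=pd/(12m^2)$. Independently for each coordinate, assign it each of the colors $1,\dots,m$ with probability $\varrho$, and no color with probability $1-m\varrho$. Let $c(I)$ be the set of colors that appear in $I$. Draw $z$ and $z'$ independently from $\nu$. For $\sigma\in\{+1,-1\}^m$, let $z^\sigma$ agree with $z'$ on the coordinates whose color $a$ has $\sigma_a=-1$, and with $z$ elsewhere. Any function $f$ then defines a random function $f^\circ(\sigma)=f(z^\sigma)$ on the cube.

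Given the colors, \eqref{es} shows that
\[
\E[f^\circ(\sigma)f^\circ(\sigma')]=\sum_I\|f^{=I}\|^2\,\1\{\sigma=\sigma'\text{ on }c(I)\}.
\]
The indicator equals $2^{-|c(I)|}\sum_{S\subseteq c(I)}\prod_{a\in S}\sigma_a\sigma'_a$. So the Fourier--Walsh coefficients of $f^\circ$ satisfy
\begin{align}\label{cube}
\E\,\widehat{f^\circ}(S)^2=\sum_I\|f^{=I}\|^2\,\pp\{S_I=S\},
\end{align}
where $S_I$ is a uniformly random subset of $c(I)$.

\medskip
{\it The product has low degree on the cube.} If $|S|=s$, then $\pp\{S_I=S\}\le\pp\{S\subseteq c(I)\}\le(\varrho|I|)^s$. By \eqref{moments} and \eqref{cube}, for each factor $h_u$ and each $s>d$,
\[
\E\sum_{|S|=s}|\widehat{h_u^\circ}(S)|\le\binom ms\sqrt{s!}\,\Big(\frac\varrho p\Big)^{s/2}\le\Big(\frac{e\,m^2\varrho}{ps}\Big)^{s/2}\le2^{-s}.
\]
Let $\Delta_u=\sum_{|S|>d}|\widehat{h_u^\circ}(S)|$ and $\Delta=\sum_u\Delta_u$, so that $\E\Delta\le k2^{-d}$. Each $h_u^\circ$ is bounded by $1$, and is uniformly within $\Delta_u$ of a polynomial of degree $d$. Hence $h^\circ$ is uniformly within $\prod_u(1+\Delta_u)-1\le e^\Delta-1$ of a polynomial of degree $kd$.

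If $\Delta\le1/2$, the Fourier weight of $h^\circ$ above degree $kd$ is therefore at most $(2\Delta)^2\le2\Delta$. If $\Delta>1/2$, it is at most $1\le2\Delta$. Applying \eqref{cube} to $h$, we get
\begin{align}\label{upper}
\sum_I\|h^{=I}\|^2\,\pp\{|S_I|>m/4\}\le2k\,2^{-d}.
\end{align}

{\it Back to the product space.} If $|I|>D$, then $|I|\ge2/\varrho$, so each color belongs to $S_I$ with probability at least $(1-e^{-2})/2>0.43$. Thus $\E|S_I|\ge0.43m$. Since $|S_I|\le m$, we obtain $\pp\{|S_I|>m/4\}\ge0.18>1/6$. Together with \eqref{upper}, this proves the lemma.
\end{proof}

\subsection{A one-sided approximation}\label{onesided}

In the next lemma and its proof, the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{onesidedlemma}
Let $H_0,H_1,\dots,H_M$ be $Q$-valued halfspaces and $V=H_0\cap(H_1\cup\dots\cup H_M)$. Let $\zeta\in(0,1/2)$ and $\kappa=\log(1/\zeta)$. There is a function $\Phi:\Z^B\to\mR$ such that:
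\begin{enumerate}
\item[(i)] $\Phi=0$ outside $V$;
\item[(ii)] $\E_{P_\star}(\Phi-\1_V)^2\le\zeta$;
\item[(iii)] $\Phi$ is a linear combination of $(Q^s,D)$-tests whose coefficients have absolute sum at most $\Gamma$, where $\Gamma\ge1$ and
\[
s\le2^{O(L)}\kappa^2,\qquad D\le2^{O(L)}\kappa^4,\qquad\log\Gamma\le2^{O(L)}\kappa^4\log(2B).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Run the search on $H_1,\dots,H_M$ with $r=\lceil\alpha^{-3}\ln(48L4^L/\zeta)\rceil$. Let $k=\lceil4^L\ln(8/\zeta)\rceil$ and
\[
\Phi_0=\1_{H_0}\cdot\big(1-(1-q)^k\big).
\]
This function vanishes outside $V$. The exceptional set of Lemma \ref{works} has probability at most $\zeta/8$, and on the rest of $V$ we have $(1-q)^{2k}\le\zeta/8$. So $\|\Phi_0-\1_V\|^2\le\zeta/4$ in $L^2(P_\star)$.

Expand $\Phi_0$ using $q=\sum_Jq_J$. This writes it as a signed sum of at most $\Gamma_0=(1+(M+1)^{Lr})^k$ terms of the form
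\[
h=\1_{H_0}\,q_{J_1}\cdots q_{J_a},\qquad 1\le a\le k .
\]
Let $d=\lceil\log(48k\Gamma_0^2/\zeta)\rceil$, $D=384k^2d\,2^L$ and $s=kLr+1$. For a term $h$, let $J=\{0\}\cup J_1\cup\dots\cup J_a$, so that $|J|\le s$. Conditioned on a $J$-fiber, $P_\star$ is a product measure. Define $\tilde h$ on each $J$-fiber to be the truncation $h^{\le D}$ with respect to this measure. Let $\Phi$ be the signed sum of the functions $\tilde h$.

If $z\notin V$, then $z\notin H_0$ or $z\notin\bigcup_{j\in J_1}H_j$. The same then holds on the entire $J$-fiber of $z$. So $h$ is zero on that fiber by Lemma \ref{structure}, and $\tilde h(z)=0$. This proves (i).

On a $J$-fiber, $\1_{H_0}$ is constant and the other factors of $h$ are $2^{-L}$-erasable by Lemma \ref{structure}. Lemma \ref{product} gives $\|h-\tilde h\|^2\le12k2^{-d}\le\zeta/(4\Gamma_0^2)$ on every fiber, and hence under $P_\star$. Therefore $\|\Phi-\Phi_0\|\le\sqrt\zeta/2$, which proves (ii).

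Each $\tilde h$ is a sum of at most $(B+1)^D$ components, one for each $I$ with $|I|\le D$. By \eqref{es}, such a component is bounded by $2^D$, and depends only on $z_I$ and the columns in $J$. So it is $2^D$ times a $(Q^s,D)$-test, and we can take $\Gamma=\Gamma_0(2B+2)^D$. Finally, $r$ and $k$ are at most $2^{O(L)}\kappa$, and $\log M<L^2$. Hence $s$, $\log\Gamma_0$ and $d$ are at most $2^{O(L)}\kappa^2$, and the bounds in (iii) follow.
\end{proof}

\section{Negative results for deep learning}\label{proofs}

\subsection{Proof of Theorem \ref{fool}}

Let $\zeta=\delta/(9M)$ and $Q=\lceil(M+1)B/\zeta\rceil$. Both $\log(1/\zeta)$ and $\log Q$ are $O(\log(MB/\delta))$.

\medskip
{\it One-sided bound.} We first show that for every set $V=H_0\cap(H_1\cup\dots\cup H_M)$, where the $H_j$ are arbitrary halfspaces,
\begin{align}\label{lower}
\E_F\big(P_\star(V)-P_F(V)\big)_+\le3\zeta .
\end{align}
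Apply Lemma \ref{round} to each $H_j$. This gives a set $V'\subseteq V$ of the same form, built from $Q$-valued halfspaces, with $P_\star(V\setminus V')\le\zeta$. Let $\Phi$ be the function given by Lemma \ref{onesidedlemma} for $V'$, and put $\Psi=2\Phi-\Phi^2$. Since $\Phi$ vanishes outside $V'$, at every batch we have
\[
\1_{V'}-\Psi=(\1_{V'}-\Phi)^2 .
\]
It follows that $\E_{P_f}\Psi\le P_f(V)$ for every $f$, and that $\E_{P_\star}\Psi\ge P_\star(V)-2\zeta$.

Now $\Psi$ is a linear combination of $(Q^{2s},2D)$-tests whose coefficients have absolute sum at most $3\Gamma^2$. By Lemma \ref{tests},
\[
\E_F\big|\E_{P_F}\Psi-\E_{P_\star}\Psi\big|\le3\Gamma^2\big(\sqrt2\,BQ^s+2^D\big)\,\cp^{1/4}.
\]
By Lemma \ref{onesidedlemma}(iii), the logarithm of $3\Gamma^2(\sqrt2BQ^s+2^D)/\zeta$ is at most $2^{O(L)}\log(2B)\log^4(MB/\delta)$. Since $L\le2\sqrt{\log M}$, the hypothesis of the theorem makes the right side of the last display at most $\zeta$ when $C$ is large enough. This proves \eqref{lower}.

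\medskip
{\it Two-sided bound.} The complement of the polytope $\cC$ is a union $U=H_1\cup\dots\cup H_M$ of halfspaces. Let $U_j=H_1\cup\dots\cup H_j$ and $U_0=\emptyset$. Splitting $U$ according to the first halfspace that contains the batch gives
\[
\1_U=\sum_{j=1}^M\big(1-\1_{H_j^c}-\1_{H_j\cap U_{j-1}}\big).
\]
Therefore
\[
P_F(U)-P_\star(U)=\sum_{j=1}^M\Big[(P_\star-P_F)(H_j^c)+(P_\star-P_F)(H_j\cap U_{j-1})\Big].
\]
The $2M$ sets on the right all have the form covered by \eqref{lower}, and so does $U$. Hence $\E_F(P_F(U)-P_\star(U))_+\le6M\zeta$ and $\E_F(P_\star(U)-P_F(U))_+\le3\zeta$. Their sum is at most $\delta$. \qed

\subsection{Proof of Theorem \ref{general}}

Let $W^{(t)}_f$ be the state of the algorithm after $t$ steps on batches drawn from $P_f$, and let $W_\star^{(t)}$ be its state on batches drawn from $P_\star$. The second run is independent of $F$.

\medskip
{\it One step.} Fix a step $t$, a state $w$ and coins $\xi$. Let $\Delta_t(f;w,\xi)$ be the total variation distance between the laws of the next state under $P_f$ and under $P_\star$. If $\cC_1,\dots,\cC_N$ are the polytopes of this step, then
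\[
\Delta_t(f;w,\xi)\le\sum_{v=1}^N|P_f(\cC_v)-P_\star(\cC_v)|,
\]
because the discrepancy on the complement of their union is at most this same sum. Take $\delta=\epsilon/(2NT)$. For $C$ large enough, \eqref{cond} implies the hypothesis of Theorem \ref{fool}. Hence $\E_F\Delta_t(F;w,\xi)\le\epsilon/(2T)$.

\medskip
{\it All steps.} For each $f$, couple the two runs by using the same initialization and coins, and a maximal coupling of each step for as long as the states agree. The probability that they ever separate is at most $\sum_{t\le T}\E\,\Delta_t(f;W_\star^{(t-1)},\xi_t)$, where $\xi_t$ denotes the coins of step $t$. The law of $(W_\star^{(t-1)},\xi_t)$ does not depend on $f$, so the average of this bound over $F$ is at most $\epsilon/2$.

\medskip
{\it The run on random labels.} For a fixed predictor $\hat F$, apply \eqref{few1} with $d=1$ and $\psi(x,y)=y\hat F(x)$. This gives $\E_F|\E_XF(X)\hat F(X)|\le\sqrt2\,\cp^{1/4}$. So the predictor defined by $W_\star^{(T)}$ has accuracy at most $1/2+\cp^{1/4}$, which is at most $1/2+\epsilon/2$ by \eqref{cond}. Adding the probability of separation proves the theorem. \qed

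\medskip
The bound of Remark \ref{small} follows from the same argument, with \eqref{few2} for $d=B$ and $R=N$ as the one-step estimate.

\subsection{Proof of Theorem \ref{main}}

By Example \ref{extop}, the algorithm is $(M,N)$-polyhedral with $M=n^{O(1)}$ and $\log N=O(K\log n)$. Since $\lambda\ge n^a$, both $\log n$ and $2^{C\sqrt{\log M}}$ are $\lambda^{o(1)}$. Take $\epsilon=2^{-\lambda^{1/4-\eta}}$. Since $\eta\le1/4-\eta$, we have $\log(MNBT/\epsilon)\le\lambda^{1/4-\eta+o(1)}$. The right side of \eqref{cond} is therefore at most
\[
\lambda^{o(1)}\cdot\lambda^{\eta}\cdot\lambda^{1-4\eta}=\lambda^{1-3\eta+o(1)},
\]
which is less than $\lambda$ for large $n$. Theorem \ref{general} applies. \qed

\begin{thebibliography}{99}

\bibitem{AB22} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022. arXiv:2208.03113.

\bibitem{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021. arXiv:2108.04190.

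\bibitem{AS18} E.~Abbe and C.~Sandon. Provable limitations of deep learning. arXiv:1812.06369, 2018.

\bibitem{AS20} E.~Abbe and C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

\bibitem{AH17} A.~F.~Aji and K.~Heafield. Sparse communication for distributed gradient descent. EMNLP, 2017.

\bibitem{BS26} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

\bibitem{Bazzi} L.~Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J.\ Comput.\ 38(6), 2009.

\bibitem{BKW} A.~Blum, A.~Kalai and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J.\ ACM 50(4), 2003.

\bibitem{Clarkson} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J.\ ACM 42(2), 1995.

\bibitem{CMM} E.~Cornacchia, D.~Mikulincer and E.~Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.

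\bibitem{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio and E.~Viola. Bounded independence fools halfspaces. SIAM J.\ Comput.\ 39(8), 2010.

\bibitem{FG} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. ITCS, 2017.

\bibitem{GOWZ} P.~Gopalan, R.~O'Donnell, Y.~Wu and D.~Zuckerman. Fooling functions of halfspaces under product distributions. CCC, 2010.

\bibitem{Hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. STOC, 1986.

\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. J.\ ACM 45(6), 1998.

\bibitem{LMN} N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. J.\ ACM 40(3), 1993.

\bibitem{MZ} R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions. SIAM J.\ Comput.\ 42(3), 2013.

\bibitem{Nutini} J.~Nutini, M.~Schmidt, I.~Laradji, M.~Friedlander and H.~Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. ICML, 2015.

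\bibitem{OD} R.~O'Donnell. {\it Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{OST} R.~O'Donnell, R.~Servedio and L.-Y.~Tan. Fooling polytopes. STOC, 2019.

\bibitem{Peres} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

\bibitem{Raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016. arXiv:1602.05161.

\bibitem{Razborov} A.~Razborov. A simple proof of Bazzi's theorem. ACM Trans.\ Comput.\ Theory 1(1), 2009.

\bibitem{Singhal} S.~Singhal et al. LLM priors for ERM over programs. arXiv:2510.14331, 2025.

\bibitem{SVW} J.~Steinhardt, G.~Valiant and S.~Wager. Memory, communication, and statistical queries. COLT, 2016.

\end{thebibliography}

\end{document}
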